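\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\rest}[2]{#1|_{#2}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\PP}{\mathscr{P}}

\title{A Short Correctness Proof for Mutual Supertree Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When the supports of two tree distributions on overlapping taxon sets are merged,
why is no common supertree lost?
Karcher, Zhang, and Matsen proved that their merging algorithm has this property
by determining which ancestors it remembers at each step.
We show that those ancestors never need to be determined,
because a tree contains every parent-child subsplit pair whose two ends it contains.
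This gives a short proof of both of their requirements on the merged support,
for the same algorithm and with no added hypotheses.
\end{abstract}

\section*{Introduction}

A phylogenetic tree on a set of taxa induces a tree on each subset, called its \emph{restriction}.
Supertree methods go the other way, assembling a large tree from trees on overlapping subsets
\citep{gordon}.
In a Bayesian analysis the inputs and the output are distributions on trees,
and before fitting the output one must decide which trees it may contain.

\citet{kzm} make this decision with two algorithms,
one for distributions built from subsplits
and one for distributions built from parent-child pairs of subsplits.
Their main result is that the algorithms meet two Requirements:
whatever is output is accounted for by the inputs,
and every tree whose restrictions lie in the inputs lies in the output.
These are their Theorems~1 and~3 for subsplits, and their Theorems~4 and~7 for pairs.%
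\footnote{Numbers and comparisons refer to the arXiv text.
We have not compared it with the later journal version \citep{kzm24}.}
The substantial statement is Theorem~7, the second Requirement for pairs.

Their proof is the closest earlier work, and the only proof that we know.
The obstacle is that restriction suppresses vertices,
so a parent and child in a restricted tree may be far apart in the full tree.
The algorithm therefore remembers one restricted ancestor for each input.
The original proof climbs the tree to find the nearest suitable ancestor (Lemma~5),
analyzes a step taken when exactly those ancestors are remembered (Lemma~6),
and shows by induction that they are indeed the ones remembered (Theorem~7).

In this paper we avoid locating any ancestor.
Follow the algorithm down a tree $\tau$.
Each time it needs a pair $u \to v$ to be present in an input,
$u$ and $v$ both occur in the corresponding restriction of $\tau$.
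A tree contains every pair whose two ends it contains, so the pair is present.
All that this uses about the remembered subsplit $u$
is the invariant that proves the first Requirement.
Thus the second Requirement needs no lemmas of its own.

\section*{Methods}

\subsection*{Overview}

Fix nonempty finite taxon sets $X_1$ and $X_2$ whose union $X$ has at least two elements.
The index $i$ ranges over $\{1,2\}$, and a \emph{topology} is a rooted bifurcating tree
whose tips are distinct taxa.
We recall the definitions and algorithms of \citet{kzm},
and prove all four of their theorems without using any of their results.
The new argument is the proof of Theorem~\ref{thm:two}.

\subsection*{Review of subsplits}

A \emph{clade} is a set of taxa.
A \emph{subsplit} \citep{sbn} is an unordered pair $s = \{Y,Z\}$ of disjoint clades,
its \emph{child clades}, and it \emph{divides} the clade $U(s) = Y \cup Z$.
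It is \emph{trivial} if $Y$ or $Z$ is empty.
A \emph{parent-child subsplit pair} (PCSP) is a pair $t \to s$ with $U(s) \in t$.

Label each internal vertex of a topology $\tau$ on $X$ with the tip sets below its two children.
These nontrivial subsplits are the \emph{subsplits of $\tau$}.
Give the root a formal parent labeled $\pi_X = \{X,\emptyset\}$,
so that the \emph{labels of $\tau$} are its subsplits and $\pi_X$.
The \emph{PCSPs of $\tau$} are the pairs $t \to s$
where $s$ is a subsplit of $\tau$ and $t$ labels its parent.
We write $\tau \subseteq S$ when $S$ contains all the subsplits of $\tau$,
or all its PCSPs, according to context.

\subsection*{Restricting topologies}

For nonempty $\bar X \subseteq X$, the topology $\rest{\tau}{\bar X}$ is obtained
by deleting the vertices with no tip of $\bar X$ at or below them
and suppressing those left with one child.
For a subsplit, put $\rest{\{Y,Z\}}{\bar X} = \{Y \cap \bar X, Z \cap \bar X\}$.
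In particular $\rest{\pi_X}{\bar X} = \pi_{\bar X}$.
We use two standard facts; see \citet{semple} for background.

\begin{enumerate}[({F}1)]
\item \emph{If $s$ is a subsplit of $\tau$ and $\rest{s}{\bar X}$ is nontrivial,
then $\rest{s}{\bar X}$ is a subsplit of $\rest{\tau}{\bar X}$.}
Indeed, the vertex labeled $s$ keeps both children,
and the tip sets below them are intersected with $\bar X$.

\item \emph{If $u$ is a label and $v$ a subsplit of the same topology, and $U(v) \in u$,
then $u \to v$ is a PCSP of that topology.}
Indeed, the vertex labeled $u$ has a child with tip set $U(v)$,
and no two vertices of a bifurcating tree have the same tip set.
\end{enumerate}

\subsection*{Supertree support}

Both algorithms combine subsplits $s_1 = \{Y_1,Z_1\}$ and $s_2 = \{Y_2,Z_2\}$ by forming
\[
s_1 \boxtimes s_2 =
\bigl\{ \{Y_1 \cup Y_2, Z_1 \cup Z_2\},\ \{Y_1 \cup Z_2, Z_1 \cup Y_2\} \bigr\}
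\]
and keeping the \emph{valid} members, those whose two clades are disjoint.
This operation undoes restriction.
One direction of the next lemma is the set identity in Lemmas~2 and~6 of \citet{kzm},
and the other is implicit in their Theorem~1.

\begin{lemma}\label{lem:glue}
Let $W \subseteq X$, and let $s_i$ divide $W \cap X_i$ for each $i$.
The valid members of $s_1 \boxtimes s_2$ are exactly the subsplits $s$ dividing $W$
with $\rest{s}{X_i} = s_i$ for each $i$.
\end{lemma}
\begin{proof}
Such an $s$ lies in $s_1 \boxtimes s_2$
because every clade is the union of its intersections with $X_1$ and $X_2$.
Conversely, name the parts so that a valid member is $\{Y,Z\}$
with $Y = Y_1 \cup Y_2$ and $Z = Z_1 \cup Z_2$. Then $Y \cup Z = W$.
The set $Y \cap X_i$ contains $Y_i$, lies in $Y_i \cup Z_i$, and misses $Z_i \subseteq Z$,
so it equals $Y_i$. Likewise $Z \cap X_i = Z_i$.
\end{proof}

Each algorithm is a search through a finite set of states.
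In the listings, to \emph{reach} a state is to schedule it for processing
if it has not been seen before.
This abbreviates the stack and visited set of the original listings.

\subsubsection*{CCD subsplit supports}

For clade-conditional distributions (CCDs; \citealp{hohna,larget}),
the $i$th \emph{reference support} is a set $\CC_i$ of subsplits on $X_i$.
The algorithm always makes trivial subsplits available,
so we count every trivial subsplit on $X_i$ as a member of $\CC_i$.
The output $M$ of Algorithm~\ref{alg:ccd} should satisfy the following.

\begin{enumerate}[{CCD Requirement} 1:]
\item Every $s \in M$ has $\rest{s}{X_i} \in \CC_i$ for both $i$.
\item Every topology $\tau$ on $X$ with $\rest{\tau}{X_i} \subseteq \CC_i$ for both $i$
has $\tau \subseteq M$.
\end{enumerate}

\begin{algorithm}[ht]
\caption{Mutual subsplit support \citep{kzm}}\label{alg:ccd}
\begin{algorithmic}[1]
\State $M \coloneqq \emptyset$; reach $X$
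\ForAll{reached clades $W$}
  \ForAll{$s_1, s_2$ such that each $s_i \in \CC_i$ divides $W \cap X_i$}
    \ForAll{valid nontrivial $s \in s_1 \boxtimes s_2$}
      \State add $s$ to $M$, and reach each $Y \in s$ with $|Y| \ge 2$
    \EndFor
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ccd}
Algorithm~\ref{alg:ccd} meets both CCD Requirements.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:glue}, a nontrivial $s$ dividing a reached clade is output
exactly when $\rest{s}{X_i} \in \CC_i$ for both $i$, and nothing else is output.
This gives Requirement~1.
For $\tau$ as in Requirement~2, every subsplit of $\tau$ passes this test by (F1).
Descending from $X$, the algorithm therefore outputs them all.
\end{proof}

\subsubsection*{SCD PCSP supports}

For subsplit-conditional distributions (SCDs; \citealp{sbn}),
the reference support $\PP_i$ holds both PCSPs and subsplits on $X_i$.
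It contains the two ends of each of its PCSPs.
Its trivial subsplits are those with at most one taxon, together with $\pi_{X_i}$
(which \citeauthor{kzm} also count as a member; see the proof of their Lemma~5).
We assume nothing else about $\PP_i$.
The output $M$ of Algorithm~\ref{alg:scd} should satisfy the following.

\begin{enumerate}[{SCD Requirement} 1:]
\item For every $(t \to s) \in M$ and each $i$, there is a path
$a_i \to \dots \to t \to s$ in $M$, possibly with $a_i = t$,
such that $\rest{a_i}{X_i}$ lies in $\PP_i$ and has $U(s) \cap X_i$ as a child clade.
\item Every topology $\tau$ on $X$ with $\rest{\tau}{X_i} \subseteq \PP_i$ for both $i$
has $\tau \subseteq M$.
\end{enumerate}

A state $(t,W,t_1,t_2)$ consists of a subsplit $t$, a child clade $W$ of $t$ waiting to be divided,
and a remembered subsplit $t_i$ for each reference.
The original notation for it is $(t_{/W}, {t_1}_{/W \cap X_1}, {t_2}_{/W \cap X_2})$.%
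\footnote{The original listing says only ``valid'' where ours says ``valid nontrivial,''
while its worked example discards trivial $s$.
The proofs below apply word for word to either reading.}

\begin{algorithm}[ht]
\caption{Mutual PCSP support \citep{kzm}}\label{alg:scd}
\begin{algorithmic}[1]
\State $M \coloneqq \emptyset$; reach $(\pi_X, X, \pi_{X_1}, \pi_{X_2})$
\ForAll{reached states $(t,W,t_1,t_2)$}
  \State $S_i \coloneqq \{v : U(v) = W \cap X_i,\ v \text{ trivial or } (t_i \to v) \in \PP_i\}$
  for each $i$
  \ForAll{$(s_1,s_2) \in S_1 \times S_2$ and valid nontrivial $s \in s_1 \boxtimes s_2$}
    \State add $t \to s$ to $M$
    \State for each $i$, let $u_i \coloneqq s_i$ if $s_i \in \PP_i$, and $u_i \coloneqq t_i$ otherwise
    \State reach the \emph{successor} $(s,Y,u_1,u_2)$ for each $Y \in s$ with $|Y| \ge 2$
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:glue}, the inner loop has $s_i = \rest{s}{X_i}$,
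and it ranges over exactly those nontrivial $s$ dividing $W$ for which
\begin{equation}\label{eq:test}
\rest{s}{X_i} \text{ is trivial} \quad\text{or}\quad (t_i \to \rest{s}{X_i}) \in \PP_i,
\qquad \text{for each } i.
\end{equation}
A \emph{run} is a sequence of states that begins with the initial state
and proceeds by successors. The reached states are the ends of runs.
The first entries of the states in a run form a path $\pi_X \to \dots \to t$ in $M$,
which we call its \emph{trace}.

We begin with the first Requirement.
The invariant below makes precise the reasoning given for Theorem~4 of \citet{kzm},
but does not say which ancestor is remembered.

\begin{theorem}\label{thm:one}
If a run ends in $(t,W,t_1,t_2)$ and $W \cap X_i \neq \emptyset$, then
\begin{equation}\label{eq:inv}
t_i = \rest{a}{X_i} \text{ for some $a$ on the trace}, \qquad
t_i \in \PP_i, \qquad W \cap X_i \in t_i.
\end{equation}
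Consequently Algorithm~\ref{alg:scd} meets SCD Requirement~1.
\end{theorem}
\begin{proof}
In the initial state take $a = \pi_X$.
Now pass from $(t,W,t_1,t_2)$ to a successor $(s,Y,u_1,u_2)$ with $Y \cap X_i \ne \emptyset$.
If $\rest{s}{X_i} \in \PP_i$, then $u_i = \rest{s}{X_i}$, and we take $a = s$.
Otherwise $u_i = t_i$, and $\rest{s}{X_i}$ is trivial by \eqref{eq:test}.
Then $Y \cap X_i = W \cap X_i$, so \eqref{eq:inv} is inherited.

For the Requirement, let $t \to s$ be output at the end of a run, so that $U(s) = W$.
Take $a_i = a$ if $W$ meets $X_i$.
Otherwise take $a_i = \pi_X$, whose restriction has $\emptyset$ as a child clade.
The trace from $a_i$ onward, followed by $s$, is the required path.
\end{proof}

The second Requirement is now a direct consequence.

\begin{theorem}\label{thm:two}
If $\tau$ is a topology on $X$ with $\rest{\tau}{X_i} \subseteq \PP_i$ for both $i$,
then Algorithm~\ref{alg:scd} outputs every PCSP of $\tau$.
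\end{theorem}
\begin{proof}
Take any run whose trace consists of labels of $\tau$.
Let it end in $(t,W,t_1,t_2)$, and suppose that a subsplit $s$ of $\tau$ divides $W$.
We claim that $s$ satisfies \eqref{eq:test}.

Fix $i$ with $\rest{s}{X_i}$ nontrivial, so that $|W \cap X_i| \ge 2$.
By \eqref{eq:inv}, $t_i$ is the restriction of a label of $\tau$.
It is also a member of $\PP_i$ with at least two taxa, hence nontrivial or equal to $\pi_{X_i}$.
By (F1), then, $t_i$ is a label and $\rest{s}{X_i}$ a subsplit of $\rest{\tau}{X_i}$.
Since $U(\rest{s}{X_i}) = W \cap X_i \in t_i$,
(F2) makes $t_i \to \rest{s}{X_i}$ a PCSP of $\rest{\tau}{X_i} \subseteq \PP_i$, proving the claim.

Thus $t \to s$ is output, and the run extends through $s$
to each child clade of $s$ with at least two taxa.
Descending $\tau$ from the initial state gives all of its PCSPs.
\end{proof}

\section*{Discussion}

Theorem~\ref{thm:ccd} recovers Theorems~1 and~3 of \citet{kzm},
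and Theorems~\ref{thm:one} and~\ref{thm:two} recover their Theorems~4 and~7.
The descent from the root is theirs, and in the CCD case we have only condensed their argument.
The saving is in the SCD case, where (F2) replaces the search for nearest ancestors,
the analysis of chains of suppressed vertices,
and the matching of those ancestors to the state of the algorithm.
We have also covered clades that miss $X_i$ entirely.
For these the ancestor named in the original proofs need not witness Requirement~1,
although the theorems remain true (see the Appendix).

Two other bodies of work are related.
Building rooted supertrees from the top down goes back to \citet{aho},
and \citet{constantinescu} construct all the binary supertrees of given binary trees.
The dynamic program of \citet{hoang} distributes the root subtrees of its inputs
between two sides, much as $\boxtimes$ does.
These methods take individual trees as input, so they have no parent to remember.
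Separately, \citet{jennings} treat supports as directed acyclic graphs,
and make use of graphs that have edges between all compatible parent and child subsplits.
Fact (F2) says that a single topology is such a graph.
A reference support need not be one, but our proof looks only at the part of it
occupied by $\rest{\tau}{X_i}$.

We never assumed that $\PP_i$ is the support of a distribution.
Hence the output of Algorithm~\ref{alg:scd},
padded with the ends of its PCSPs and the subsplits having at most one taxon,
is again an admissible input, even if some of its PCSPs lie in no topology.
Since restrictions compose, Theorem~\ref{thm:two} gives Requirement~2
for any number of references merged one at a time.

The converse of Theorem~\ref{thm:two} is false.
Let $\PP_1$ be the support spanned by $(E,(D,(A,(B,C))))$ and $(D,(E,(C,(A,B))))$,
and $\PP_2$ that of $(A,F)$.
Attaching $F$ as sister to the clade $\{A,B,C\}$ in either of the first two trees
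gives a topology in $M$, by the theorem.
These two topologies share the subsplit $\{\{F\},\{A,B,C\}\}$,
so $M$ also contains $(E,(D,(F,(C,(A,B)))))$,
whose restriction to $X_1$ does not lie in $\PP_1$.

\appendix

\section*{Appendix}

\subsection*{Example of a descent}

This example is not needed for the proofs.
Write clades as strings and subsplits as $Y{:}Z$.
Take $\tau = (A,((B,D),(C,E)))$, $X_1 = ABD$, and $X_2 = ACDE$.
Let $\PP_1$ and $\PP_2$ be the supports of the restrictions $(A,(B,D))$ and $(A,(D,(C,E)))$.
The descent in Theorem~\ref{thm:two} meets four states.
\[
\begin{array}{cccc|ccc}
t & W & t_1 & t_2 & s & \rest{s}{X_1} & \rest{s}{X_2} \\ \hline
\pi_X & ABCDE & \pi_{X_1} & \pi_{X_2} & A{:}BCDE & A{:}BD & A{:}CDE \\
A{:}BCDE & BCDE & A{:}BD & A{:}CDE & BD{:}CE & BD{:}\emptyset & D{:}CE \\
BD{:}CE & BD & A{:}BD & D{:}CE & B{:}D & B{:}D & D{:}\emptyset \\
BD{:}CE & CE & A{:}BD & D{:}CE & C{:}E & \emptyset{:}\emptyset & C{:}E
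\end{array}
\]
In the third row, test \eqref{eq:test} asks for $A{:}BD \to B{:}D$.
Both ends occur in $\rest{\tau}{X_1}$, so (F2) supplies the pair,
regardless of when $A{:}BD$ was stored.
In the fourth row, $W \cap X_1$ is empty and is not a child clade of $t_1$.
Here the only witness on the trace for Requirement~1 with $i = 1$ is $\pi_X$.

\end{document}
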